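# Which Kernel Should the Newsvendor Use? Sharp Service-Level Guarantees for Kernel Optimization

Claude

*Autonomous unpublished manuscript*

The Kernel Optimization (KO) method of Rudin and Vahn orders a kernel-weighted quantile of past demand. We ask by what factor its stock-out probability can exceed the nominal one, and which kernel makes this factor smallest. With $p\ge 3$ features, we prove that the factor is at least
$$H_p=\sqrt{\frac{3\pi p}{32}}\left(\frac43\right)^{p/2}$$
for every isotropic kernel and every bandwidth, even with unlimited data. We construct kernels that attain $(1+o(1))H_p$, so the bound is asymptotically exact, including its constant. Neither of the kernels considered by Rudin and Vahn is optimal. The Gaussian kernel has factor $(5/3+o(1))H_p$, and the uniform kernel has factor at least of order $pH_p$. Dropping isotropy cannot bring the factor below $H_p/9$.

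*Key words:* newsvendor, kernel optimization, service level, optimal kernels, localized conformal prediction

## 1. Introduction

With unit backordering cost $b$ and unit holding cost $h$, the classical newsvendor order runs short with probability at most $\alpha=h/(b+h)$. Managers often read the model in reverse, choosing $\alpha$ to obtain a desired service level. Rudin and Vahn (2015), published as Ban and Rudin (2019), give two ways of bringing features into the decision. Their unregularized linear program retains the service level in sample, because it has an intercept [Koenker and Bassett (1978)]. Their much faster KO method solves a separate weighted problem at each feature vector, and nothing ties these problems together. In this paper, we determine how much service KO can lose, and how far the choice of kernel can limit the loss.

Most analyses of kernel-weighted decisions concern cost. Bertsimas and Kallus (2020) prove asymptotic optimality, and Wang et al. (2024) give finite-sample suboptimality bounds. Besbes et al. (2023) compute the exact worst-case regret of weighted policies when nearby contexts have nearby demand distributions. We assume no such relation between features and demand.

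The closest work is in conformal prediction. Guan (2023) shows by example that a kernel-weighted quantile can have arbitrarily poor coverage, and restores coverage by recalibrating the quantile level. Hore and Barber (2025) restore it by randomizing the center of the kernel, and Cao (2024) applies conformal calibration to the newsvendor. These papers modify the procedure. We study the unmodified procedure and optimize its guarantee over kernels, a problem that to our knowledge has not been posed.

Exponential constants also arise in the covering lemmas of nonparametric regression [Stone (1977), Devroye and Krzyżak (1989)]. For averages over balls, Aldaz (2021) relates the best such constant to the kissing number. Our answer has a related geometric meaning. Asymptotically, $H_p$ is one half of the lower bound on the kissing number due to Chabauty (1953), Shannon (1959) and Wyner (1965).

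### Summary of Contributions

In Sec. 2, we define the *safety factor* of a kernel as the largest ratio of actual to nominal stock-out probability. We show that it equals the value of an ordered packing problem around a single point.

In Sec. 3, we prove the lower bound $H_p$ and construct isotropic kernels that attain it asymptotically. We also evaluate the Gaussian and uniform kernels. For kernels that are not isotropic, we determine the optimum only to within a factor of $9+o(1)$.

In Sec. 4, we evaluate the lower bound for moderate numbers of features. All proofs are in Appendix A.

## 2. The Service Level of Kernel Optimization

### 2.1. The KO Decision

A *kernel* is a bounded, integrable Borel function $K:\mathbb R^p\to[0,\infty)$ that is bounded away from zero near the origin. It is *isotropic* if $K(x)=k(\|x\|)$ for some function $k$, which need not be monotone. The bandwidth is absorbed into $K$.

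Let $(X_1,D_1),\dots,(X_n,D_n)$ and the next period's pair $(X,D)$ be iid from a distribution $P$ on $\mathbb R^p\times[0,\infty)$. Put $\kappa_i=K(X-X_i)$ and $N=\sum_i\kappa_i$. The smallest minimizer of the KO objective is
$$\hat q_n=\inf\Big\{q\ge0:\ \sum_{i=1}^n\kappa_i\,\mathbb I(D_i>q)\le\alpha N\Big\}.$$
To separate the effect of the kernel from sampling error, we first consider the decision with unlimited data,
$$q_P(x)=\inf\big\{q\ge0:\ \mathbb E[K(x-X)\,\mathbb I(D>q)]\le\alpha\,\mathbb E[K(x-X)]\big\}.$$
When $P$ is an empirical distribution, $q_P$ gives the in-sample decisions of KO.

### 2.2. The Safety Factor

**DEFINITION 1 (Safety factor).** The safety factor of $K$ is
$$H(K)=\sup_{0<\alpha<1}\ \sup_P\ \frac{\mathbb P\{D>q_P(X)\}}{\alpha}.$$

The safety factor is unchanged by multiplying $K$ by a positive constant or by an invertible linear change of features. In particular, it does not depend on the bandwidth.

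**DEFINITION 2 (Admissible sequence).** A finite sequence of points $x_i\in\mathbb R^p$ with weights $a_i>0$ is *admissible* if
$$\sum_{j\le i}a_jK(x_i-x_j)\le K(x_i)\qquad\text{for every }i. \tag{1}$$

Think of the origin as a common day with no demand, and of $x_1,x_2,\dots$ as rare days listed from the busiest down. Condition (1) says that each rare day resembles the common day more than it resembles, in total, the days at least as busy as itself. Guan's undercoverage example has this hub-and-spoke form. Our first result shows that a single hub determines the safety factor of any kernel.

**THEOREM 1 (Reduction to a single hub).** *For every kernel, $H=H(K)$ is the supremum of $\sum_i a_i$ over admissible sequences. For every $\alpha\in(0,1)$,*
$$\frac{\alpha H}{1+\alpha H}\ \le\ \sup_P\mathbb P\{D>q_P(X)\}\ \le\ \alpha H, \tag{2}$$
*where the left side is read as $1$ if $H=\infty$.*

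To guarantee a stock-out probability of at most $\varepsilon$, it is therefore sufficient to run KO with $\alpha\le\varepsilon/H$. It is necessary to have $\alpha\le\varepsilon/((1-\varepsilon)H)$.

The same factor governs finite samples. Let $\tilde q_n$ be the KO decision after adding one fictitious observation with weight $K(0)$ and infinite demand. This is the quantile that Hore and Barber (2025) call baseLCP.

**COROLLARY 1 (Finite samples).** *For all $P$, $n$ and $\beta>\alpha$,*
$$\mathbb P\{D>\tilde q_n\}\le\alpha H,\qquad \mathbb P\{D>\hat q_n\}\le\beta H+\mathbb P\Big\{N<\frac{K(0)}{\beta-\alpha}\Big\}.$$
*For both decisions, the lower limit as $n\to\infty$ of the worst-case stock-out probability is at least $\alpha H/(1+\alpha H)$.*

## 3. Bounds on the Safety Factor

### 3.1. A Limit for Every Kernel

**THEOREM 2 (Lower bound).** *Let $p\ge3$. Every isotropic kernel satisfies $H(K)\ge H_p$. Every kernel satisfies $H(K)\ge H_p/9$.*

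The bound is not asymptotic, and it requires neither smoothness nor positive definiteness. The base $\sqrt{4/3}=1/\sin 60^\circ$ comes from the equilateral triangle formed by the hub and two rare days.

### 3.2. The Uniform and Gaussian Kernels

Rudin and Vahn define KO with the Gaussian kernel and use the uniform kernel in their Theorem 6. We treat these two next. Let $\tau_p$ be the kissing number, the largest number of unit vectors in $\mathbb R^p$ with mutual distances at least $1$.

**PROPOSITION 1 (Uniform kernel).** *For $K(x)=\mathbb I(\|x\|\le1)$, $H(K)$ is the largest number of points in the closed unit ball with mutual distances greater than $1$. In particular, $H(K)\ge\tau_p/2$.*

Jenssen et al. (2018) prove that $\tau_p\ge c\,p^{3/2}(4/3)^{p/2}$ for an absolute constant $c>0$. The uniform kernel therefore exceeds $H_p$ by a factor at least of order $p$. The Gaussian kernel has the optimal order, but it does not meet the lower bound.

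**THEOREM 3 (Gaussian kernel).** *For $G(x)=e^{-\|x\|^2/2}$, we have $H(G)/H_p\to5/3$ as $p\to\infty$.*

### 3.3. Asymptotically Optimal Kernels

Write
$$t=\frac{\|x\|^2}{2},\qquad z=\frac{t-p/3}{\sqrt p}.$$
The proof of Theorem 3 shows that the harmful days lie in the band $z=O(1)$. Days in different parts of this band overlap only partly, so each part can hold its own share of stock-outs. We remove this slack by adding a narrow ring of extra weight in the middle of the band.

Fix an integrable function $\varphi\ge0$ of the form $\varphi(z)=\int e^{i\theta z}\hat\varphi(\theta)\,d\theta$, where $\hat\varphi$ is continuous and compactly supported. Define the *ring kernel*
$$K_\varphi(x)=e^{-t}\big(1+\varphi(z)+e^{-z-\sqrt p/30}\big). \tag{3}$$
The last term is negligible in the band. Its purpose is to preserve positive definiteness.

**PROPOSITION 2 (Ring kernels).** *Put $m=1+\varphi$ and*
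$$W(z)=\int_{\mathbb R} m(v)\,e^{(z^2+4zv-5v^2)/2}\,dv.$$
*For all large $p$, the kernel $K_\varphi$ is smooth, radially decreasing and positive definite. Moreover,*
$$\limsup_{p\to\infty}\frac{H(K_\varphi)}{H_p}\le\int_{\mathbb R}\frac{m(z)}{W(z)}\,dz. \tag{4}$$
*Inequality (4) also holds for $G$, with $m\equiv1$.*

Making the ring narrow and heavy brings the right side of (4) down to $1$. This gives our main result.

**THEOREM 4 (The optimal safety factor).** *As $p\to\infty$,*
$$\inf_{K\text{ isotropic}}H(K)=(1+o(1))\sqrt{\frac{3\pi p}{32}}\left(\frac43\right)^{p/2}.$$
*The same holds when the infimum is restricted to smooth, radially decreasing, positive definite kernels.*

In high dimension, the best isotropic kernel thus has a safety factor 40% below that of the Gaussian kernel.

## 4. Numerical Illustration

Table 1 evaluates Theorems 1 and 2 for a 95% service target. Its bounds hold for every isotropic kernel and every bandwidth.

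| Number of features $p$ | 10 | 20 | 30 | 40 |
|---|---|---|---|---|
| $H_p$ (rounded) | 7.2 | 43 | 222 | 1082 |
| Worst-case stock-out probability at $\alpha=0.05$ is at least | 26% | 68% | 91% | 98% |
| To guarantee 5%, $\alpha$ must be below | $7.3\times10^{-3}$ | $1.3\times10^{-3}$ | $2.4\times10^{-4}$ | $4.9\times10^{-5}$ |

**Table 1** Limits on the service level of KO with unlimited data.

The worst-case distribution depends on the bandwidth. The table therefore does not contradict the consistency of KO for a fixed distribution and a vanishing bandwidth.

## 5. Conclusion

The nominal service level of KO becomes a guarantee only after $\alpha$ is divided by the safety factor of the kernel. We found the smallest such factor among isotropic kernels, with its asymptotic constant, and showed that the Gaussian kernel misses it by a factor of $5/3$. Even the best factor is exponential in $p$. A decision maker with many features who needs a distribution-free service guarantee should therefore recalibrate or randomize KO.

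Our comparison of kernels is asymptotic in $p$, and it concerns service rather than cost. We do not know whether the factor $9$ in Theorem 2 can be removed.

## Appendix A: Proofs of Results in Secs. 2 and 3

We write $|\nu|$ for the mass of a measure $\nu$, and $(K*\nu)(x)=\int K(x-y)\,d\nu(y)$. Every subsequence of an admissible sequence is admissible.

### A.1. The Reduction

Let $H^\circ$ be the supremum of the total weights of admissible sequences. For a distribution $P$, put
$$u(x)=\mathbb E[K(x-X)],\qquad T(x,d)=\mathbb E[K(x-X)\,\mathbb I(D\ge d)].$$

**LEMMA 1.** *If $P$ has finite support and $\beta>0$, then $\mathbb P\{T(X,D)\le\beta u(X)\}\le\beta H^\circ$.*

*Proof.* Let $X$ take the values $y_l$ with probabilities $\mu_l>0$. List the atoms in the event by decreasing demand, with features $x_i$ and masses $a_i$. Then
$$\sum_{j\le i}a_jK(x_i-x_j)\le\sum_l\beta\mu_lK(x_i-y_l). \tag{5}$$
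Let $c>0$ be the smallest positive value of $\beta\mu_lK(x_i-y_l)$. Split each atom into consecutive pieces of mass at most $\eta$. This preserves (5) and does not change $c$.

We assign the pieces, in order, to the points $y_l$. When piece $i$ is reached, let $T_l$ be the sum of $a_jK(x_i-x_j)$ over the earlier pieces assigned to $y_l$. Since $a_iK(0)>0$, (5) gives an index $l$ with $T_l<\beta\mu_lK(x_i-y_l)$. Assign the piece to this $y_l$. The right side of the last inequality is at least $c$, so
$$T_l+a_iK(0)\le(1+\delta)\beta\mu_lK(x_i-y_l),\qquad\delta=\eta K(0)/c.$$
Translate the pieces assigned to $y_l$ by $-y_l$, and divide their masses by $(1+\delta)\beta\mu_l$. The result is admissible, so their original mass is at most $(1+\delta)\beta\mu_lH^\circ$. Sum over $l$ and let $\eta\to0$. □

*Proof. (Of Theorem 1 and Corollary 1)* Apply Lemma 1 to the empirical distribution of all $n+1$ pairs. By exchangeability,
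$$\mathbb P\Big\{K(0)+\sum_{i=1}^n\kappa_i\,\mathbb I(D_i\ge D)\le\beta\,(K(0)+N)\Big\}\le\beta H^\circ. \tag{6}$$
The event in (6) with $\beta=\alpha$ contains $\{D>\tilde q_n\}$. With $\beta>\alpha$, it contains $\{D>\hat q_n,\ N\ge K(0)/(\beta-\alpha)\}$. This proves the finite-sample upper bounds with $H^\circ$ in place of $H$.

Apply the law of large numbers conditionally on $(X,D)$. By Fatou's lemma, (6) gives $\mathbb P\{T(X,D)<\beta u(X)\}\le\beta H^\circ$. Since $K$ is bounded below near the origin, $u(X)>0$ almost surely. Also, $D>q_P(X)$ implies $T(X,D)\le\alpha u(X)$. Letting $\beta\downarrow\alpha$, we obtain $\mathbb P\{D>q_P(X)\}\le\alpha H^\circ$.

Conversely, take an admissible sequence of total weight $A$ and demands $d_1>d_2>\dots>0$. Let
$$P=\frac{\delta_{(0,0)}+\alpha\sum_ia_i\delta_{(x_i,d_i)}}{1+\alpha A}.$$
By (1) and $K(0)>0$,
$$T(x_i,d_i)\le\frac{\alpha K(x_i)}{1+\alpha A}<\alpha u(x_i).$$
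Hence $q_P(x_i)<d_i$ for every $i$, and the stock-out probability is $\alpha A/(1+\alpha A)$. The inequality is strict, so $\hat q_n$ and $\tilde q_n$ also fall below $d_i$ at $x_i$ with probability tending to one. Letting $A\to H^\circ$ gives the lower bounds. Letting $\alpha\to0$ shows that $H(K)=H^\circ$. □

*Proof. (Of Proposition 1)* Points of the unit ball with mutual distances greater than $1$ are admissible with unit weights.

Conversely, all points of an admissible sequence lie in the unit ball. Select the last point and remove all points within distance $1$ of it. By (1), the removed weight is at most $1$. Repeat until nothing remains. The selected points have mutual distances greater than $1$, and their number bounds the total weight.

Finally, at least half of the vectors in a kissing configuration satisfy $x\cdot e>0$ for some unit vector $e$. For small $\eta>0$, the corresponding points $x-\eta e$ lie in the open unit ball. A slight dilation makes their mutual distances exceed $1$. □

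### A.2. Lower Bounds

The next lemma builds admissible sequences shell by shell.

**LEMMA 2.** *Let $J\subset(0,\infty)$ be an interval, and let $f:J\to[0,\infty)$ be measurable with $I=\int_J\xi f(\xi)\,d\xi<\infty$. For each $\xi\in J$, let $\pi_\xi$ be a probability measure such that $K\ge f(\xi)$ holds $\pi_\xi$-almost everywhere.*

*(a) Suppose that for all $\xi,\xi'\in J$ we have $K*\pi_{\xi'}\le1/(\xi\xi')$ $\pi_\xi$-almost everywhere. Then $H(K)\ge I$.*

*(b) Suppose only that $\int K*\pi_{\xi'}\,d\pi_\xi\le1/(\xi\xi')$ for all $\xi,\xi'\in J$. Then $H(K)\ge I/4$.*

*Proof.* Fix $\eta\in(0,1)$. For $i\ge1$, let $\ell_i$ be the Lebesgue measure of $\{\xi\in J:\xi f(\xi)>i\eta\}$. Then $\eta\sum_i\ell_i\to I$ as $\eta\to0$. Consider any finite initial range of indices with $\ell_i>0$. For each, choose $\xi_i$ in this set with $\xi_i\ge(1-\eta)\ell_i$. Put $\pi_i=\pi_{\xi_i}$ and
$$L_i=\sum_{j\le i}\eta\xi_j\,K*\pi_j.$$
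In case (a), $\pi_i$-almost everywhere,
$$L_i\le i\eta/\xi_i<f(\xi_i)\le K.$$

Draw $M$ independent points from each $\pi_i$, give them weights $\eta\xi_i/M$, and list them group by group. Delete a point $x$ of group $i$ if the weighted kernel sum at $x$ from all of groups $1,\dots,i$ exceeds $K(x)$. The remaining sequence is admissible. Conditionally on $x$, that sum converges in probability to $L_i(x)$ as $M\to\infty$. The expected remaining weight therefore tends to $\eta\sum_i\xi_i$. Enlarging the range of indices and letting $\eta\to0$ proves (a).

In case (b), halve all weights. Since $\int L_i\,d\pi_i<f(\xi_i)$, Markov's inequality gives $\pi_i\{L_i/2<K\}\ge1/2$. The same construction then retains at least a quarter as much weight. □

Let $U,U'$ be independent uniform unit vectors. For a radial profile $k$, define
$$\Phi(r,r')=\mathbb E\,k(\|rU-r'U'\|).$$
The inner product $s=U\cdot U'$ has density $c_p(1-s^2)^{(p-3)/2}$, where
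$$c_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p-1)/2)}\le\sqrt{\frac p{2\pi}},\qquad c_p\sim\sqrt{\frac p{2\pi}}.$$

**LEMMA 3.** *For $p\ge3$ and $r,r'>0$,*
$$\Phi(r,r')\le\frac{p}{3H_p}\,(rr')^{-p/3}\int_0^\infty k(\rho)\rho^{2p/3-1}\,d\rho.$$

*Proof.* Consider the triangle with sides $r$, $r'$ and $\rho=\|rU-r'U'\|$. Let $\theta$ be the angle opposite $\rho$. The density of $\rho$ is $c_p(\sin\theta)^{p-3}\rho/(rr')$.

By the law of sines, the product of the sines of the three angles is $(\sin\theta)^3rr'/\rho^2$. By concavity of $\log\sin$, this product is at most $(\sqrt3/2)^3$. The density is therefore at most
$$c_p(\sqrt3/2)^{p-3}(rr')^{-p/3}\rho^{2p/3-1}.$$
Finally, $\sqrt{p/(2\pi)}\,(\sqrt3/2)^{p-3}=p/(3H_p)$. □

*Proof. (Of Theorem 2)* Suppose first that $K$ is isotropic. The integral in Lemma 3 is positive, and it is finite because $K$ is bounded and integrable. Rescale $K$ so that it equals $3H_p/p$.

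Set $\xi=r^{p/3}$ and $f(\xi)=k(r)$, and let $\pi_\xi$ be uniform on the sphere of radius $r$. On that sphere, $K*\pi_{\xi'}=\Phi(r,r')\le1/(\xi\xi')$. Lemma 2(a) gives
$$H(K)\ge\frac p3\int_0^\infty k(r)r^{2p/3-1}\,dr=H_p.$$

For a general kernel, let $B_r$ be the ball of radius $r$ and put
$$k(r)=\inf\{\lambda\ge0:\ \mathrm{vol}\{K>\lambda\}\le\mathrm{vol}(B_r)\}.$$
This is the profile of the symmetric decreasing rearrangement $K^*$. Normalize it as before. For each $r$, choose a set $E_r\subset\{K\ge k(r)\}$ with the volume of $B_r$.

Riesz's rearrangement inequality [Lieb and Loss (2001), Theorem 3.7] states that, for nonnegative functions vanishing at infinity,
$$\iint g_1(x)K(x-y)g_2(y)\,dx\,dy\le\iint g_1^*(x)K^*(x-y)g_2^*(y)\,dx\,dy.$$
The mean of $\|x\|^{-p/3}$ over $B_r$ is $\frac32r^{-p/3}$. By Lemma 3, the mean of $K(x-y)$ over $E_r\times E_{r'}$ is therefore at most $\frac94(rr')^{-p/3}$. Apply Lemma 2(b) with $\xi=\frac23r^{p/3}$, $f(\xi)=k(r)$ and $\pi_\xi$ uniform on $E_r$. Here $I=\frac49H_p$, so $H(K)\ge H_p/9$. □

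### A.3. Ring Kernels and the Gaussian Kernel

Throughout this subsection, $\varphi$ is fixed and constants may depend on it.

**LEMMA 4.** *For all large $p$, the kernel $K_\varphi$ is positive definite.*

*Proof.* We have
$$K_\varphi=e^{-t}+\int\hat\varphi(\theta)e^{-i\theta\sqrt p/3}e^{-(1-i\theta/\sqrt p)t}\,d\theta+e^{3\sqrt p/10}e^{-(1+1/\sqrt p)t}.$$
For $\mathrm{Re}\,a>0$, the Fourier transform of $e^{-at}$ at $\omega$ is $(2\pi)^{p/2}a^{-p/2}e^{-s/a}$, where $s=\|\omega\|^2/2$. The transform of $K_\varphi$ is thus $(2\pi)^{p/2}e^{-s}(1+J_1+J_2)$, with the real quantities
$$J_1=\int\hat\varphi(\theta)\exp\Big(-\frac{i\theta\sqrt p}{3}-\frac p2\log\Big(1-\frac{i\theta}{\sqrt p}\Big)+s-\frac{s}{1-i\theta/\sqrt p}\Big)d\theta,$$
$$J_2=e^{3\sqrt p/10}(1+1/\sqrt p)^{-p/2}e^{s/(\sqrt p+1)}.$$

Suppose that $s\le p/4$. Uniformly in such $s$ and in $\theta\in\operatorname{supp}\hat\varphi$, the exponent in $J_1$ equals
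$$i\theta\,\frac{p/6-s}{\sqrt p}-\theta^2\Big(\frac14-\frac sp\Big)+O(p^{-1/2}).$$
Hence $J_1=\mathbb E\,\varphi(Z)+O(p^{-1/2})$, where $Z$ is normal with mean $(p/6-s)/\sqrt p$ and variance $1/2-2s/p\ge0$. Since $\varphi\ge0$, we get $1+J_1>0$ for large $p$.

Suppose that $s>p/4$. Then $|J_1|\le Ce^{Cs/p}$. For $p\ge81$, we also have
$$J_2\ge\exp\Big(\frac{s}{\sqrt p+1}-\frac{\sqrt p}5\Big)\ge e^{s/(10\sqrt p)}.$$
For large $p$, it follows that $J_2\ge|J_1|$ for all such $s$. The Fourier transform is therefore positive everywhere. □

From now on, $K$ denotes either $K_\varphi$ or $G$, and we write $K=e^{-t}m_p(z)$. In both cases $m_p\to m$ uniformly on compact sets, and
$$1\le m_p(z)\le Ce^{|z|}. \tag{7}$$
We index spheres by $t=r^2/2$ and write $\Psi(t,t')=\Phi(\sqrt{2t},\sqrt{2t'})$.

**LEMMA 5.** *Fix $R,L>0$, and write $\bar t=(t+t')/2=p/3+z\sqrt p$. Uniformly over $|z|\le R$ and $|t-t'|\le L$,*
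$$\Psi(t,t')=(1+o(1))\,\frac{\sqrt p}{2H_p}\,e^{-\bar t}\,W(z).$$

*Proof.* Substitute $s=U\cdot U'=\frac12+y/\sqrt p$. Since $\sqrt{tt'}=\bar t+O(1/p)$, half the squared distance between the two points is
$$\bar t-\tfrac23y\sqrt p-2zy+O(1/p).$$
For bounded $y$, its $z$-coordinate is $z-2y/3+o(1)$, and
$$(1-s^2)^{(p-3)/2}=(3/4)^{(p-3)/2}\exp\big(-\tfrac23y\sqrt p-\tfrac{10}9y^2+o(1)\big).$$
The terms in $y\sqrt p$ cancel, which gives
$$\Psi(t,t')=(1+o(1))\frac{(3/4)^{(p-3)/2}}{\sqrt{2\pi}}\,e^{-\bar t}\int e^{2zy-10y^2/9}\,m(z-2y/3)\,dy. \tag{8}$$
To justify the limit under the integral, note that $\frac12\log(1-s^2)$ has second derivative at most $-1$. Together with (7), this bounds the normalized integrand by $Ce^{C|y|-y^2/4}$, uniformly over $|z|\le R$ and large $p$.

The substitution $v=z-2y/3$ turns the integral in (8) into $\frac32W(z)$. Finally, $\frac32(3/4)^{(p-3)/2}/\sqrt{2\pi}=\sqrt p/(2H_p)$. □

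The next proof uses positive definiteness to compare a configuration with its rotational average. This is a standard device in energy bounds for spherical codes [see Cohn and Kumar (2007)].

*Proof. (Of Proposition 2)* Smoothness is clear, and positive definiteness is Lemma 4. Since $\varphi'$ is bounded, $m_p'/\sqrt p<m_p$ for large $p$. Thus $K$ decreases in $t$.

Take an admissible sequence and fix $R,L>0$. We bound its weight in the band $|z|\le R$ and in the tails separately.

*The band.* Cover the band by consecutive intervals of length $L$ in $t$. Fix one interval, whose left endpoint has coordinate $z_*$. Let $\nu=\sum a_i\delta_{x_i}$ be the part of the sequence that lies in it. Define
$$Q(x,x')=K(x-x')\min\Big\{\frac1{K(x)},\frac1{K(x')}\Big\}.$$
By symmetry and (1),
$$\iint Q\,d\nu\,d\nu\le2\sum_i\frac{a_i}{K(x_i)}\sum_{j\le i}a_jK(x_i-x_j)\le2|\nu|. \tag{9}$$

The kernel $\min\{a,a'\}$ is positive semidefinite on $(0,\infty)$, so $Q$ is positive semidefinite by the Schur product theorem. The left side of (9) is therefore convex in $\nu$. It is also invariant under rotations, so replacing $\nu$ by its rotational average cannot increase it.

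On the interval, $K=(1+o(1))e^{-t}m(z_*)$. Let $\bar\nu$ be the image of $\nu$ under $x\mapsto t$. Lemma 5 gives, uniformly over the intervals,
$$\iint Q\,d\nu\,d\nu\ge(1-o(1))\frac{\sqrt p}{2H_p}\frac{W(z_*)}{m(z_*)}\iint e^{-|t-t'|/2}\,d\bar\nu(t)\,d\bar\nu(t'). \tag{10}$$

Let $\sigma$ have density $1/4$ on the interval and an atom of mass $1/2$ at each endpoint. Then $\int e^{-|t-t'|/2}d\sigma(t')=1$ throughout the interval, and $|\sigma|=1+L/4$. The kernel $e^{-|t-t'|/2}$ is positive definite. By Cauchy–Schwarz, the last integral in (10) is therefore at least $|\nu|^2/(1+L/4)$. Combining this with (9),
$$|\nu|\le(1+o(1))\Big(1+\frac4L\Big)H_p\,\frac{L}{\sqrt p}\,\frac{m(z_*)}{W(z_*)}.$$
The sum over intervals is a Riemann sum with mesh $L/\sqrt p$. The weight in the band is thus at most
$$(1+o(1))\Big(1+\frac4L\Big)H_p\int_{-R}^R\frac{m}{W}\,dz. \tag{11}$$

*The tails.* Now let $\nu$ be the part of the sequence in a unit interval $[t_*,t_*+1)$, where $t_*$ has coordinate $z_*$. Since $G\le K$, (1) and (7) give
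$$\int G*\nu\,d\nu\le2\int K\,d\nu\le Ce^{|z_*|-t_*}|\nu|.$$
For $0<a<1$, let $\sigma$ be $a^{-p/2}$ times the centered normal law with covariance $(1/a-1)I$. Then $G*\sigma=e^{-at}$ and $\int G*\sigma\,d\sigma=(a(2-a))^{-p/2}$. By Cauchy–Schwarz,
$$|\nu|^2e^{-2a(t_*+1)}\le\Big(\int G*\sigma\,d\nu\Big)^2\le(a(2-a))^{-p/2}\,Ce^{|z_*|-t_*}|\nu|.$$
Choose $a=\frac12-\operatorname{sign}(z_*)/\sqrt p$. A Taylor expansion gives
$$e^{(2a-1)t_*}(a(2-a))^{-p/2}\le C(4/3)^{p/2}e^{-2|z_*|}.$$
Hence $|\nu|\le C(4/3)^{p/2}e^{-|z_*|}$. Summing over unit intervals, the weight with $|z|>R$ is at most $CH_pe^{-R}$, where $C$ does not depend on $R$.

Add this to (11). Letting $p\to\infty$ and then $R,L\to\infty$ proves (4). □

*Proof. (Of Theorem 3)* For $m\equiv1$, the function $W$ is
$$W_0(z)=\sqrt{2\pi/5}\;e^{9z^2/10},\qquad\text{and}\qquad\int\frac{dz}{W_0(z)}=\frac53.$$
The upper bound follows from Proposition 2.

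For the lower bound, put $\xi=\Psi(t,t)^{-1/2}$. This increases continuously and strictly from the value $1$ at $t=0$. Since $G$ is positive definite, $\Psi(t,t')\le1/(\xi\xi')$. Apply Lemma 2(a) to the spheres with $0<t<t_1$, taking $f(\xi)=e^{-t}$. Integrating by parts,
$$H(G)\ge\frac12\int_0^{t_1}e^{-t}\,d\Big(\frac1{\Psi(t,t)}\Big)\ge-\frac12+\frac12\int_0^{t_1}\frac{e^{-t}}{\Psi(t,t)}\,dt.$$
Take $t_1=p/3+R\sqrt p$ and keep only the range $|z|\le R$. Lemma 5 gives $\liminf H(G)/H_p\ge\int_{-R}^R dz/W_0$. Let $R\to\infty$. □

*Proof. (Of Theorem 4)* The lower bound is Theorem 2. For the upper bound, let
$$\varphi_0(z)=\frac{1-\cos z}{\pi z^2}=\frac1{2\pi}\int(1-|\theta|)^+e^{i\theta z}\,d\theta$$
be the Fejér probability density. Take $\varphi(z)=(A/\delta)\varphi_0(z/\delta)$ with $A,\delta>0$.

As $\delta\to0$, the function $W(z)$ converges to $W_0(z)+Ae^{z^2/2}$ uniformly on compact sets. Moreover $1/W\le1/W_0$, which is bounded and integrable. By dominated convergence,
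$$\int\frac mW\,dz=\int\frac{dz}{W(z)}+A\int\frac{\varphi_0(y)}{W(\delta y)}\,dy\ \longrightarrow\ \int\frac{dz}{W_0(z)+Ae^{z^2/2}}+\frac{A}{W_0(0)+A}.$$
The limit is at most $1+\sqrt{2\pi}/A$. Given $\varepsilon>0$, we can therefore fix $A$ and $\delta$ so that the right side of (4) is below $1+\varepsilon$. Proposition 2 then gives $H(K_\varphi)\le(1+\varepsilon)H_p$ for all large $p$. □

## References

Aldaz, J. M. 2021. Kissing numbers and the centered maximal operator. *Journal of Geometric Analysis* **31**.

Ban, G.-Y., C. Rudin. 2019. The big data newsvendor: Practical insights from machine learning. *Operations Research* **67**(1) 90–108.

Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Science* **66**(3) 1025–1044.

Besbes, O., W. Ma, O. Mouchtaki. 2023. From contextual data to newsvendor decisions: On the actual performance of data-driven algorithms. arXiv:2302.08424.

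Cao, J. 2024. A conformal approach to feature-based newsvendor under model misspecification. arXiv:2412.13159.

Chabauty, C. 1953. Résultats sur l'empilement de calottes égales sur une périsphère de $\mathbb R^n$ et correction à un travail antérieur. *Comptes Rendus de l'Académie des Sciences* **236** 1462–1464.

Cohn, H., A. Kumar. 2007. Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society* **20**(1) 99–148.

Devroye, L., A. Krzyżak. 1989. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference* **23** 71–82.

Guan, L. 2023. Localized conformal prediction: A generalized inference framework for conformal prediction. *Biometrika* **110**(1) 33–50.

Hore, R., R. F. Barber. 2025. Conformal prediction with local weights: Randomization enables robust guarantees. *Journal of the Royal Statistical Society, Series B* **87**(2). arXiv:2310.07850.

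Jenssen, M., F. Joos, W. Perkins. 2018. On kissing numbers and spherical codes in high dimensions. *Advances in Mathematics* **335** 307–321.

Koenker, R., G. Bassett. 1978. Regression quantiles. *Econometrica* **46**(1) 33–50.

Lieb, E. H., M. Loss. 2001. *Analysis*, 2nd ed. American Mathematical Society.

Rudin, C., G.-Y. Vahn. 2015. The big data newsvendor: Practical insights from machine learning. Working paper, version of February 1.

Shannon, C. E. 1959. Probability of error for optimal codes in a Gaussian channel. *Bell System Technical Journal* **38** 611–656.

Stone, C. J. 1977. Consistent nonparametric regression. *Annals of Statistics* **5**(4) 595–620.

Wang, Y., G. A. Hanasusanto, C. P. Ho. 2024. Generalization bounds for contextual stochastic optimization using kernel regression. arXiv:2407.10764.

Wyner, A. D. 1965. Capabilities of bounded discrepancy decoding. *Bell System Technical Journal* **44** 1061–1122.
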